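# Exact Minimax Rates for High-Dimensional Deep Neural Network Classification without Exact Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing minimax theory for deep neural network classifiers in high dimensions assumes that the conditional class probability is a composition of smooth modules involving boundedly many features. We allow arbitrarily many modules in every layer, connected by weights in an $\ell_r$ ball, $0\le r\le1$, so that all $d$ features may be active. We determine the minimax excess misclassification risk up to constants, jointly in the sample size, the dimension and the noise constant, apart from one borderline case at $r=1$. A single ReLU network classifier attains the rate adaptively, with no logarithmic loss for $r<1$. The case $r=0$ improves the upper bound of Wang and Shang by a polynomial factor when $d$ grows exponentially, and corrects their lower bound.

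## 1 Introduction

In many classification tasks the features far outnumber the observations, and one wants to know how much accuracy this must cost. For a fixed dimension $d$, Audibert and Tsybakov [1] found the optimal rates under smoothness and noise conditions. Kim, Ohn and Kim [7] showed that deep neural networks (DNNs) nearly attain them. For diverging $d$, sharp results are available in parametric models such as sparse Gaussian discriminant analysis [3].

Let $(X,Y)\in[0,1]^d\times\{-1,1\}$ have law $\theta$, and put $\eta_\theta(x)=\mathbb P(Y=1\mid X=x)$ and $f_\theta=2\eta_\theta-1$. The Bayes classifier is $\operatorname{sgn}f_\theta$, with $\operatorname{sgn}0=1$. A classifier $\widehat C$ trained on $n$ independent copies of $(X,Y)$ has excess risk
$$\mathcal E_\theta(\widehat C)=\mathbb E\big[|f_\theta(X)|\,\mathbb 1\{\widehat C(X)\ne\operatorname{sgn}f_\theta(X)\}\big].$$
We study the minimax excess misclassification risk (MEMR), $\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)$.

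The closest work is that of Wang and Shang [19]. They take $\eta_\theta$ in the modular class of Schmidt-Hieber [17], with noise exponent $\alpha$ and noise constant $C_d=O(\log d)$. They state a lower bound of order $C_d(\log d/n)^{s_0}$ and a DNN upper bound of order
$$C_d\Big(\frac{\log^3n+\log^2n\,\log d}{n}\Big)^{s_0},\tag{1}$$
where $s_0$ is recalled below. For fixed $d$ and a fixed noise constant, Zhang, Shi and Zhou [23] later proved that the MEMR has order $n^{-s_0}$, and that DNNs attain it up to a factor $\log^{3s_0}n$. They also allow maximum modules, which we do not consider. Nagler [12] recently removed the logarithms from DNN regression over Hölder balls.

In the model of [19], boundedly many features determine $\eta_\theta$, however large $d$ is. This excludes even a linear index with decaying coefficients. In regression, the weaker assumption of $\ell_r$ sparsity has been analysed sharply for linear models [15] and additive models [22]. These have a single layer of weights. Complexity bounds for wide deep networks under $\ell_1$-type constraints appear in [2, 13], for prescribed activation functions.

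Our main contribution is the MEMR when every layer is only $\ell_r$ sparse and all modules are unknown. For bounded $C_d$ and $\log d\le n$, it has order
$$n^{-s_0}+\Big(\frac{\log d}{n}\Big)^{\frac{\alpha+1}{\alpha+2+\kappa}},\tag{2}$$
where $\kappa=2r/(2-r)$ if the modules have smoothness at least one. Neither the depth nor the widths then enter $\kappa$. We also find the exact dependence on $C_d$.

Sparsifying each layer separately by Maurey's method [14] multiplies the network size at every layer. We instead sample jointly over modules and accuracy levels. This adapts randomized multilevel Monte Carlo [5, 16], which Syed and Wang [18] applied to nested expectations. At $r=1$ we use a different, coarse-to-fine covering argument.

Section 2.1 describes the classifier, Section 2.2 states the results, and Section 3 contains the proofs.

## 2 An adaptive network classifier and its minimax optimality

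### 2.1 The network classifier

Let $\sigma(y)=\max(y,0)$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. We use networks of depth $L\geq1$ and width $W\ge2$ of the form
$$y_0=0\in\mathbb R^W,\qquad y_l=\sigma(A_ly_{l-1}+B_lx+v_l),\qquad g(x)=\operatorname{clip}(y_{L,1}-y_{L,2}).\tag{3}$$
The entries of $A_l$ and $v_l$ lie in $\{0,\pm\frac12,\pm1,\pm2\}$. The matrices $B_l\in\{0,1\}^{W\times d}$ contain $s$ ones in total. Carrying the selected inputs through $s$ extra units turns (3) into an ordinary sparse feedforward ReLU network.

Let $\mathcal F(\Lambda)$ consist of all networks (3) with $LW^2+s\log d\le\Lambda$. Only connections to the input are charged $\log d$. As in [19], we use the hinge loss and data splitting.

- Step 1. Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
- Step 2. For each power of two $\Lambda\in[4,n^2]$, let $\widehat g_\Lambda$ minimize $\sum_i(1-Y_ig(X_i))_+$ over $\mathcal F(\Lambda)$ on the first part.
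- Step 3. Let $\widehat C_n$ be the classifier $\operatorname{sgn}\widehat g_\Lambda$ with the fewest errors on the second part.

Ties are broken in a fixed order. The procedure uses no model parameters.

### 2.2 Minimax optimality without exact sparsity

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. The Hölder ball $\mathcal C_t^\beta(K)$ consists of the functions on $[-1,1]^t$ whose partial derivatives of order at most $\ell$ are bounded by $K$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $K$ for the maximum norm.

For a class $\mathcal A$ of functions, set $\operatorname{co}_0\mathcal A=\mathcal A$ and
$$\operatorname{co}_r\mathcal A=\Big\{\sum_{k=1}^Nw_kf_k:\ N\ge1,\ f_k\in\mathcal A,\ \sum_k|w_k|^r\le1\Big\},\qquad0<r\le1.$$
Fix $q\ge0$, $r\in[0,1]$, $K\ge2$, positive integers $t_0,\dots,t_q$ and positive numbers $\beta_0,\dots,\beta_q$. Let $\mathcal G_0$ consist of the $d$ coordinates of $z=2x-1$. For $0\le u\le q$, let $\mathcal G_{u+1}$ consist of all $[-1,1]$-valued functions of the form
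$$h(f_1,\dots,f_{t_u}),\qquad h\in\mathcal C^{\beta_u}_{t_u}(K),\quad f_1,\dots,f_{t_u}\in\operatorname{co}_r\mathcal G_u.\tag{4}$$

These classes increase with $r$. After an affine rescaling of the layers and an enlargement of $K$, the case $r=0$ contains the modular class of [19], for every choice of widths. For $r>0$ the model also contains additive models with all $d$ components, projection pursuit models with any number of ridge terms, and fully connected networks of any width in which each unit has its own unknown activation. In each case the weights obey the $\ell_r$ constraint.

**Assumption 1.** For some $\alpha\ge0$ and $C_d\ge1$, we have $\mathbb P(|\eta_\theta(X)-\frac12|\le t)\le C_dt^\alpha$ for all $t>0$.

We impose no growth condition on $C_d$. Given $c\in(0,\frac12]$, let $\Theta$ be the set of laws such that $X$ has a density, $f_\theta\in\mathcal G_{q+1}$, Assumption 1 holds, and $\mathbb P(Y=1)\in[c,1-c]$.

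Put $\gamma_u=\prod_{k=u}^q(\beta_k\wedge1)$, with $\gamma_{q+1}=1$, and
$$\rho=\max_{0\le u\le q}\frac{t_u}{\beta_u\gamma_{u+1}},\qquad\kappa=\frac{2r}{(2-r)\gamma_0}.$$
The exponent in [19] is $s_0=(\alpha+1)/(\alpha+2+\rho)$. Define
$$\Psi(A,a)=\min\Big\{1,\ \Big(\frac An\Big)^{\frac1{2+a}},\ C_d\Big(\frac A{nC_d}\Big)^{\frac{\alpha+1}{\alpha+2+a}}\Big\},\qquad\mathcal R=\Psi(1,\rho)+\Psi(\log d,\kappa).$$

Throughout, $n\ge3$ and $d\ge\max(2,t_0,\dots,t_q)$. When $\kappa\ge\rho$ we also assume $d\ge n$. All constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $q,(t_u),(\beta_u),K,r,\alpha$.

**Theorem 2.1.** There are constants $C_0,D_1>0$ such that, whenever $C_d\ge C_0$,
$$\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)\ge D_1\mathcal R.$$

Some lower bound on $C_d$ is needed, because $\Theta$ is empty when $C_d<2^\alpha$.

**Theorem 2.2.** There is a constant $D_2$ such that, if $0\le r<1$,
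$$\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C_n)\le D_2\mathcal R.$$
If $r=1$, the bound holds with an additional factor $\log^{2q+2}n$.

**Theorem 2.3.** Let $r=1$. Suppose that $\log d\ge\log^2n$, or that $t_u\ne2\beta_u$ for all $u$. Then, for a constant $D_3$,
$$\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)\le D_3\mathcal R.$$

Consider the regime $\log d\asymp n^\varepsilon$, $0<\varepsilon<1$, which motivates [19]. For $C_d\ge C_0$ and every $r\in[0,1]$, the MEMR has order exactly $\mathcal R$. This has two consequences.

First, on the class of [19], Theorem 2.2 gives an upper bound of order
$$C_d^{1-s_0}n^{-s_0}+C_d^{\frac1{\alpha+2}}\Big(\frac{\log d}n\Big)^{\frac{\alpha+1}{\alpha+2}}.$$
The dimension enters additively, as in sparse nonparametric regression [20]. This bound is polynomially smaller than $C_d(\log d/n)^{s_0}$. It therefore improves (1), and it shows that Theorem 2.1 of [19] cannot hold as stated.

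Second, if $\kappa\le\rho$, then $\mathcal R\lesssim C_d^{1-s_0}(\log d/n)^{s_0}$. A bound better than (1) thus holds without exact sparsity. For bounded $C_d$ the condition $\kappa\le\rho$ is also necessary, and $(\log d/n)^{s_0}$ is the true rate precisely when $\kappa=\rho$. If $t_u\equiv t$ and $\beta_u\equiv\beta\ge1$, the condition reads $r\le2t/(2\beta+t)$.

We close with the limits of these results. We make no claim of computational efficiency. The classifier behind Theorem 2.3 is not a network, and it uses the model parameters. When $r=1$, some $t_u=2\beta_u$ and $\log d<\log^2n$, we determine the MEMR only up to a power of $\log n$.

## 3 Proofs of Theorems 2.1, 2.2 and 2.3

Write $m(\epsilon)=\min(1,C_d\epsilon^\alpha)$. Then $\mathbb P(|f_\theta(X)|\le2\epsilon)\le m(\epsilon)$, and $m(\lambda\epsilon)\le\lambda^\alpha m(\epsilon)$ for $\lambda\ge1$. The largest $\epsilon\in(0,1]$ with $n\epsilon^2m(\epsilon)\le A\epsilon^{-a}$ is
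$$\epsilon(A,a)=1\wedge\max\Big\{\Big(\frac An\Big)^{\frac1{2+a}},\Big(\frac A{nC_d}\Big)^{\frac1{\alpha+2+a}}\Big\},\tag{5}$$
and at this point $\epsilon m(\epsilon)=\Psi(A,a)$.

Put $\epsilon_1=\epsilon(1,\rho)$, $\epsilon_2=\epsilon(\log d,\kappa)$ and $\epsilon_*=\epsilon_1\vee\epsilon_2$. Then $\mathcal R\asymp\epsilon_*m(\epsilon_*)$ and $\epsilon_1\ge n^{-1/2}$. We also write $a_r=2r/(2-r)=\kappa\gamma_0$.

### 3.1 Proof of Theorem 2.1

We use Assouad's method, as in [1], in the variable $z\in[-1,1]^d$.

**Lemma 1.** Let $0<\epsilon<\Delta$ and $C_d\ge(4/\Delta)^\alpha$. Suppose there are points $z^0,\dots,z^N$ and odd functions $f_\xi\in\mathcal G_{q+1}$, $\xi\in\{\pm1\}^N$, such that $|f_\xi|\le\frac12$, $f_\xi(z^0)=\Delta$ and $f_\xi(z^i)=\xi_i\epsilon$ for $i\ge1$. Then the MEMR is $\gtrsim\min\{\epsilon m(\epsilon),N/(n\epsilon)\}$.

*Proof.* The functions $f_\xi$ are continuous and separate the points $\pm z^i$. Choose relatively open neighbourhoods $U_i$ of $z^i$ such that all the sets $\pm U_i$ are disjoint and, for every $\xi$,
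$$|f_\xi-f_\xi(z^i)|\le\zeta:=\min\{\epsilon/2,\,1/(10\sqrt n)\}\quad\text{on }U_i.$$
Let $w=\min\{4^{-\alpha}m(\epsilon),N/(50n\epsilon^2)\}$. Spread mass $w/N$ uniformly on $U_i\cup-U_i$ for each $i\ge1$, and mass $1-w$ uniformly on $U_0\cup-U_0$. Take $\eta=(1+f_\xi)/2$. By symmetry both priors equal $\frac12$.

The probability in Assumption 1 is zero for $t<\epsilon/4$. For $\epsilon/4\le t<\Delta/4$ it is at most $w\le C_dt^\alpha$. For larger $t$ we have $C_dt^\alpha\ge1$. Hence these laws belong to $\Theta$.

The Kullback–Leibler divergence between labels with means $f,f'\in[-\frac12,\frac12]$ is at most $\frac43(f-f')^2$. Flipping one $\xi_i$ therefore gives sample laws with divergence at most $\frac43n(9\epsilon^2w/N+4\zeta^2)<\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$.

This flip reverses the Bayes classifier on $U_i\cup-U_i$, where $|f_\xi|\ge\epsilon/2$. Averaged over $\xi$, any classifier thus disagrees with the Bayes classifier on an expected fraction at least $\frac14$ of this set. Its average excess risk is at least $\epsilon w/8$. ∎

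Since $K\ge2$, the maps $y\mapsto y_1$ and $y\mapsto\operatorname{sgn}(y_1)|y_1|^{\beta_u\wedge1}$ lie in $\mathcal C_{t_u}^{\beta_u}(K)$. Hence every $\mathcal G_u$ contains the coordinates, and
$$\tfrac12\operatorname{sgn}(g)|g|^{\gamma_u}\in\mathcal G_{q+1}\quad\text{if }g\in\mathcal G_u,\text{ or if }u=0\text{ and }g\in\operatorname{co}_r\mathcal G_0.\tag{6}$$
We apply Lemma 1 with constant $\Delta$ in three constructions. The values of $\Delta$ determine $C_0$. Below, $c_1$ is a sufficiently small constant, and $c_2$ is a sufficiently small constant chosen after $c_1$.

*The term $\Psi(1,\rho)$.* Let $u$ attain the maximum defining $\rho$. Put $\epsilon=c_2\epsilon_1$, $\delta=(2\epsilon)^{1/\gamma_{u+1}}$ and $M=\lfloor c_1\delta^{-1/\beta_u}\rfloor\ge1$. We use only the first $t_u$ coordinates. Divide $[0,\frac12]^{t_u}$ into $N=M^{t_u}$ equal cubes with centres $z^i$, and let $z^0=(1,0,\dots,0)$.

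Take a smooth even $\varphi$ supported in $(-\frac14,\frac14)^{t_u}$ with $\varphi(0)=1$. Take a smooth odd $\chi$ vanishing on $[-\frac12,\frac12]$ with $\chi(1)=1$. The function
$$g_\xi(z)=c_1\chi(z_1)+\delta\sum_{i=1}^N\xi_i\big[\varphi(M(z-z^i))-\varphi(M(z+z^i))\big]$$
is odd. Its Hölder norm is $O(c_1+\delta M^{\beta_u})\le1$, so $g_\xi\in\mathcal G_{u+1}$. Also $g_\xi(z^0)=c_1$ and $g_\xi(z^i)=\delta\xi_i$. By (6), Lemma 1 applies with $N\asymp\epsilon^{-\rho}$. It gives a lower bound of order $\epsilon_1m(\epsilon_1)=\Psi(1,\rho)$.

If $n$ is bounded, or if $d<n$ (so that $\kappa<\rho$), then (5) gives $\epsilon_2\lesssim\epsilon_1$ and we are done. So assume that $d\ge n$ and $n$ is large. Put $\epsilon=c_2\epsilon_2$ and $\delta=(2\epsilon)^{1/\gamma_0}$. By (6), it suffices to find $g_\xi\in\operatorname{co}_r\mathcal G_0$ that equal a positive constant at one point and equal $\delta\xi_i$ at $N\gtrsim\epsilon^{-\kappa}\log d$ further points.

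*The term $\Psi(\log d,\kappa)$ for $r=0$.* Let $N=\lfloor\log_2d\rfloor$, and label $2^N$ coordinates by $\xi\in\{\pm1\}^N$. Let $g_\xi$ be the coordinate labelled $\xi$. Give this coordinate the value $1$ at $z^0$ and the value $\delta\xi_i$ at $z^i$.

*The term $\Psi(\log d,\kappa)$ for $r>0$.* We use a standard fact of Kashin type [6]. There is an absolute integer $k_0$ such that, for every $k$ and $k'=k_0k$, some $H\in\{\pm1\}^{k\times k'}$ satisfies
$$H[-1,1]^{k'}\supset\{y\in\mathbb R^k:\|y\|_2\le k'/4\}.\tag{7}$$
To see this, take independent random signs. For a unit vector $v$, the quantity $\|H^\top v\|_1/k'$ is an average of independent sub-Gaussian variables with mean in $[3^{-1/2},1]$. For large $k_0$, with positive probability it lies in $[\frac12,2]$ on a $\frac1{10}$-net of the sphere of size at most $21^k$. On the whole sphere it is then at most $\frac{20}9$ and at least $\frac12-\frac29>\frac14$. Comparing support functions gives (7).

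Take $k=\lfloor c_1\delta^{-a_r}\rfloor\asymp\epsilon^{-\kappa}$ and $b=\lfloor\log_2((d-1)/k')\rfloor$. By (5), $k'\lesssim d^{\kappa/(2+\kappa)}$, so $b\gtrsim\log d$. Reserve one coordinate $z_*$, and label $k'2^b$ others as $z_{j,v}$, with $j\le k'$ and $v\in\{\pm1\}^b$.

At the point $z^0$, set $z_*=1$ and all other coordinates to zero. At the point indexed by $(i,l)$, where $i\le k$ and $l\le b$, set $z_{j,v}=H_{ij}v_l$ and all other coordinates to zero.

Given $\xi\in\{\pm1\}^{k\times b}$, (7) provides $y_{jl}\in[-1,1]$ with $\sum_jH_{ij}y_{jl}=k'\xi_{il}/(4\sqrt k)$. Expand $y_{jl}=\sum_{s\ge1}2^{-s}v_l^{j,s}$ with $v^{j,s}\in\{\pm1\}^b$, and put
$$g_\xi(z)=2^{-1/r}z_*+\frac{4\delta\sqrt k}{k'}\sum_{j\le k'}\sum_{s\ge1}2^{-s}z_{j,v^{j,s}}.$$
This equals $2^{-1/r}$ at $z^0$ and $\delta\xi_{il}$ at the point $(i,l)$. The $r$th powers of its coefficients sum to $\frac12+O(\delta^rk^{1-r/2})\le1$. Collecting equal coordinates does not increase this sum, so $g_\xi\in\operatorname{co}_r\mathcal G_0$. Finally, $N=kb\gtrsim\epsilon^{-\kappa}\log d$. ∎

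### 3.2 Proof of Theorem 2.2

We begin with some preliminary lemmas. The first is a standard type of oracle inequality for the hinge loss; see [9] for related results.

**Lemma 2.** Let $(X_i,Y_i)$, $i\le k$, be independent with $\mathbb E[Y_i\mid X_i]=f(X_i)$. Let $\mu$ be the average of the laws of the $X_i$, and put $e(g)=\int|f|\,|g-\operatorname{sgn}f|\,d\mu$. If $\widehat g$ minimizes the empirical hinge loss over a finite class $\mathcal F$ of $[-1,1]$-valued functions, then for $0<\epsilon\le1$,
$$\mathbb Ee(\widehat g)\le2\min_{\mathcal F}e+2\epsilon\,\mu(|f|\le\epsilon)+\frac{8\log|\mathcal F|}{k\epsilon}.$$

*Proof.* Put $\mu_\epsilon=\mu(|f|\le\epsilon)$. The excess losses $D_i(g)=Y_i(\operatorname{sgn}f-g)(X_i)$ are bounded by $2$. Their means average to $e(g)$, and their second moments average to at most $2e(g)/\epsilon+4\mu_\epsilon$.

Let $\bar D(g)=k^{-1}\sum_iD_i(g)$ and $\lambda=\epsilon/4$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
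$$\mathbb E\exp\{\lambda k[e(g)/2-\epsilon\mu_\epsilon-\bar D(g)]\}\le1.$$
Summing over $g$ and using Jensen's inequality gives $\mathbb E[e(\widehat g)/2-\epsilon\mu_\epsilon-\bar D(\widehat g)]\le\log|\mathcal F|/(\lambda k)$. Finally, $\mathbb E\bar D(\widehat g)\le\min_{\mathcal F}e$. ∎

We describe networks as *programs*. A program is a finite list of instructions acting on $O(1)$ real registers. An instruction assigns to one register one of the values $0$, $1$, $y+y'$, $y-y'$, $y/2$, $\sigma(y)$ or $x_i$, where $y,y'$ are registers. Each instruction costs $1$, and reading an input $x_i$ costs an additional $\log d$.

If each register $y$ is stored as $(\sigma(y),\sigma(-y))$, each instruction is one layer of (3). So the clipped output of a program of cost $\Lambda$ lies in $\mathcal F(O(\Lambda))$. Maxima, minima and clipping cost $O(1)$. Multiplication by a fixed multiple of $2^{-J}$ in $[-2^J,2^J]$ costs $O(J)$, by binary expansion.

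The next lemma implements the coding of Kolmogorov and Tikhomirov [8], using Yarotsky's multiplication [21]. Nagler [12] uses a related difference coding with real weights.

**Lemma 3.** Let $h\in\mathcal C_t^\beta(K)$ and $0<\delta\le\frac12$. There is a program of cost $O(\delta^{-t/\beta})$ which, given any $z\in[-1,1]^t$ in its registers, computes $h(z)$ to within $\delta$.

*Proof.* Take powers of two $M\ge2$ and $\varsigma\in(M^{-\beta}/2,M^{-\beta}]$. Put $y=Mz$ and $H(y)=h(y/M)/\varsigma$. The derivatives of $H$ of order $\ell$ have Hölder constant at most $2K$.

For $\mathbf i\in\{-M,\dots,M\}^t$, let $P_{\mathbf i}(v)$ be the degree $\ell$ Taylor polynomial of $H(\mathbf i+v)$, with its coefficients rounded to integers. Taylor's theorem, applied to $H$ and its derivatives, gives two facts.

1. If $\|y-\mathbf i\|_\infty\le1$, then $|H(y)-P_{\mathbf i}(y-\mathbf i)|\lesssim1$.
2. For adjacent grid points $\mathbf i$ and $\mathbf i+\mathbf e$, the polynomial $P_{\mathbf i+\mathbf e}(v)-P_{\mathbf i}(v+\mathbf e)$ has integer coefficients of size $O(1)$.

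Let $Q\ge2M$ be a power of two bounding all coefficients, with $\log Q\lesssim\log M$. Traverse the grid along a path of adjacent points that visits each point once. Keep in registers $Q$, the vectors $v=y-\mathbf i$ and $4Qv$, and the coefficients of $P_{\mathbf i}$. Initialization costs $O(\log M)$. By fact 2, each step costs $O(1)$.

Let $\psi(s)=\sigma(\frac32-2|s|)-\sigma(\frac12-2|s|)$. It vanishes for $|s|\ge\frac34$, and its integer translates sum to one. At each grid point compute $G=\sigma(\|4Qv\|_\infty-3Q)$. Apply the gate $w\mapsto\sigma(w-G)-\sigma(-w-G)$ to each coefficient, each $v_l$ and each $\psi(v_l)$. Add the results to separate accumulators, using one set of accumulators for each of the $2^t$ parity classes of $\mathbf i$. This costs $O(1)$ per grid point.

The gate is the identity if $\|v\|_\infty\le\frac34$, and it returns zero if $\|v\|_\infty\ge1$. In between, some $\psi(v_l)$ is zero and remains zero after gating. Each parity class contains at most one point with $\|v\|_\infty<1$. Hence, forming $\prod_l\psi(v_l)\cdot P(v)$ from each set of accumulators and summing gives
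$$\sum_{\mathbf i}\prod_l\psi(y_l-\mathbf i_l)\,P_{\mathbf i}(y-\mathbf i)=H(y)+O(1).$$

This is a fixed polynomial in $O(1)$ numbers bounded by $Q$, and it can be evaluated to within $1$ at cost $O(\log Q)$. Indeed, products reduce to squares on $[0,1]$ by polarization and scaling. There $s^2=s-\sum_{j\ge1}g_j$, where $g_0=s$, $g_{j+1}=\frac12\min(g_j,4^{-j}-g_j)$ and $0\le g_j\le4^{-j}$ [21].

After multiplication by $\varsigma$, the error is $O(M^{-\beta})$ and the total cost is $O(M^t)$. Choose $M\asymp\delta^{-1/\beta}$ large enough. ∎

Fix $p=\alpha+2$. A *$\delta$-approximation* of $f$ is a random program, with finitely many realizations, whose output $F$ is $[-1,1]$-valued and satisfies $\|F(x)-f(x)\|_p\le\delta$ for every $x$. The norm refers to the randomness of the program. Its cost means its expected cost.

The following lemma is the main step. It shows that for $r<1$ a cost exponent of $a_r$ is preserved under $\ell_r$ mixing.

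**Lemma 4.** Let $0<r\le1$, $\delta=2^{-J}$ with $J\geq 1$ an integer, and $U\ge J$. Let $\mathcal A$ be a class of $[-1,1]$-valued functions. Suppose each member has, for $1\le j\le J$, a $2^{-j}$-approximation of cost at most $U2^{ja_r}$. Then each $f\in\operatorname{co}_r\mathcal A$ has an $O(\delta)$-approximation of cost $O(U\delta^{-a_r})$ if $r<1$, and of cost $O(J^2U\delta^{-2})$ if $r=1$.

*Proof.* Write $f=\sum_kw_kf_k$ with $w_k\ne0$, and put $\omega_k=|w_k|^r$. Let $F_{kj}$ be the given approximations of $f_k$, with $F_{k0}=0$. The differences $D_{kj}=F_{kj}-F_{k,j-1}$ satisfy $\|D_{kj}(x)\|_p\le3\cdot2^{-j}$.

Let $J_k$ be the least $j\ge0$ with $|w_k|2^{-j}\le\delta\omega_k$. Since $|w_k|\le\omega_k$, we have $J_k\le J$. For $1\le j\le J_k$ put
$$b_{kj}=\frac{|w_k|2^{-j}}\delta,\qquad y_{kj}=\frac{b_{kj}}{\sqrt{\omega_k}},\qquad\pi_{kj}=\begin{cases}1\wedge y_{kj}^{\tau},&r<1,\\ 1\wedge Jy_{kj}^2,&r=1,\end{cases}$$
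where $\tau=1+a_r/2$. For $r<1$ we have $a_r<\tau<2$. Take independent Bernoulli$(\pi_{kj})$ variables $I_{kj}$, independent of the programs, and set
$$S=\sum_k\sum_{j=1}^{J_k}I_{kj}\frac{w_k}{\pi_{kj}}D_{kj}.$$

*Error.* Let $\sum'$ denote a sum over the pairs with $\pi_{kj}<1$. For these pairs $\pi_{kj}\ge y_{kj}^2$. Minimality of $J_k$ gives $b_{kj}>\omega_k/2$. Therefore
$$\frac{b_{kj}}{\pi_{kj}}\le\frac{\omega_k}{b_{kj}}\le2,\qquad{\sum}'\frac{b_{kj}^2}{\pi_{kj}}={\sum}'\omega_k\frac{y_{kj}^2}{\pi_{kj}}\lesssim1.\tag{8}$$
For $r<1$, the last bound is a geometric sum of $y_{kj}^{2-\tau}$ over those $j$ with $y_{kj}<1$. For $r=1$, each $k$ contributes at most $J$ terms equal to $\omega_k/J$.

At a fixed $x$,
$$S-f=\sum_kw_k(F_{kJ_k}-f_k)+{\sum}'\Big(\frac{I_{kj}}{\pi_{kj}}-1\Big)w_kD_{kj}.$$
The first sum has $L^p$ norm at most $\delta\sum_k\omega_k\le\delta$. For the second we use Rosenthal's inequality: for $p\ge2$, independent centred variables satisfy $\mathbb E|\sum\zeta_i|^p\lesssim(\sum\mathbb E\zeta_i^2)^{p/2}+\sum\mathbb E|\zeta_i|^p$. Apply it conditionally on the programs, and then apply Minkowski's inequality in $L^{p/2}$. By (8), the $p$th moment of the second sum is at most a constant times
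$$\delta^p\Big({\sum}'\frac{b_{kj}^2}{\pi_{kj}}\Big)^{p/2}+\delta^p{\sum}'\frac{b_{kj}^2}{\pi_{kj}}\Big(\frac{b_{kj}}{\pi_{kj}}\Big)^{p-2}\lesssim\delta^p.$$

*Cost.* Since $1/a_r=1/r-1/2$, we have $(2^j\delta)^{a_r}=\omega_ky_{kj}^{-a_r}$. Thus
$$\sum_{k,j}\pi_{kj}2^{ja_r}=\delta^{-a_r}\sum_k\omega_k\sum_j\pi_{kj}y_{kj}^{-a_r}\lesssim\begin{cases}\delta^{-a_r},&r<1,\\ J^2\delta^{-2},&r=1.\end{cases}\tag{9}$$
For $r<1$, the terms of the inner sum decay geometrically on both sides of $y_{kj}=1$, because $0<a_r<\tau$.

By (9) and Rosenthal's inequality, the number $N=\sum I_{kj}$ of selected terms satisfies $\|N\|_p\lesssim\delta^{-3}$. Every coefficient $|w_k|/\pi_{kj}$ is at most $2$. This is clear if $\pi_{kj}=1$, and otherwise it follows from (8) and $2^j\delta\le1$. Round the coefficients to multiples of $\delta^4$. This changes $S$ by at most $2N\delta^4$, which is $O(\delta)$ in $L^p$.

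Compute the selected terms one after another in the same workspace, add them to an accumulator, and clip the result. This needs $O(1)$ further registers. A selected pair $(k,j)$ has expected cost $O(U2^{ja_r}+J)=O(U2^{ja_r})$, so (9) finishes the proof. ∎

**Lemma 5.** Let $\iota=\mathbb 1\{r=1\}$, $0\le u\le q+1$ and $0<\delta\le\frac12$. Every $f\in\mathcal G_u$ has a $\delta$-approximation of cost $O(V_u(\delta))$, where
$$V_u(\delta)=\big[\delta^{-\kappa\gamma_u}\log(d/\delta)+\delta^{-(\rho\vee\kappa)\gamma_u}\big]\log^{2u\iota}(e/\delta).$$

*Proof.* Rescaling $\delta$ by a constant changes $V_u$ by a constant factor, so error $O(\delta)$ suffices. A coordinate is computed exactly at cost $O(\log d)$, which settles $u=0$.

Assume the claim for $u$. Since $\kappa\gamma_u\ge a_r$, the function $\delta^{a_r}V_u(\delta)$ is nonincreasing and at least $\log(1/\delta)$. For $r>0$, Lemma 4 with dyadic $\delta$ and $U\asymp\delta^{a_r}V_u(\delta)$ extends the claim to $\operatorname{co}_r\mathcal G_u$, with an extra factor $\log^{2\iota}(e/\delta)$. For $r=0$ no extension is needed.

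Let $f$ be as in (4), and put $b=\beta_u\wedge1$. Approximate each $f_l$ to accuracy $\delta^{1/b}$, apply Lemma 3 to $h$, and clip. Since $|h(y)-h(y')|\lesssim\|y-y'\|_\infty^b$, Jensen's inequality gives an $L^p$ error $O(\delta)$. The cost is $O(V_{u+1}(\delta))$, because $\gamma_u/b=\gamma_{u+1}$ and $t_u/\beta_u\le\rho\gamma_{u+1}$. Each of the $q+1$ steps adds $O(1)$ registers. ∎

We can now prove Theorem 2.2. The bound is trivial if $\epsilon_*=1$ or if $n$ is bounded. Otherwise put $T=n\epsilon_*^2m(\epsilon_*)\le n$, and choose a power of two $\epsilon\in(\epsilon_*/4,\epsilon_*/2]$. Then
$$\epsilon^{-\kappa}\log d+\epsilon^{-\rho}\lesssim T,\qquad\epsilon m(\epsilon)\asymp\frac T{n\epsilon}\asymp\mathcal R.\tag{10}$$
Also $\epsilon^{-\kappa}\log(1/\epsilon)\lesssim T$. This follows from $\epsilon\gtrsim n^{-1/2}$ when $d\ge n$, and from $\kappa<\rho$ otherwise. Hence $V_{q+1}(\epsilon)\lesssim T':=T\log^{(2q+2)\iota}n$.

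Let $F$ be the $\epsilon$-approximation of $f=f_\theta$ from Lemma 5, and put $g=\operatorname{clip}(F/\epsilon)$. We have $g=\operatorname{sgn}f$ wherever $|f|>2\epsilon$ and $|F-f|\le|f|/2$. With $\mu$ the law of $X$, Markov's inequality gives
$$\mathbb Ee(g)\le2\int|f|\min\Big\{1,\Big(\frac{2\epsilon}{|f|}\Big)^p\Big\}d\mu\lesssim\sum_{j\ge0}2^{j(1-p)}\epsilon\,m(2^j\epsilon)\lesssim\epsilon m(\epsilon).$$
Applying Markov's inequality to both $e(g)$ and the cost, we find a realization with $e(g)\lesssim\mathcal R$ and cost $O(T')$. For large $n$ it belongs to $\mathcal F(\Lambda)$ for some $\Lambda\asymp T'$ used in Step 2.

For given $(L,W,s)$, the number of networks is at most $7^{2LW^2}(LWd)^s/s!\le7^{2LW^2}e^{LW}d^s$. There are $O(\Lambda^3)$ admissible triples, so $\log|\mathcal F(\Lambda)|\lesssim\Lambda$. Lemma 2 yields $\mathbb Ee(\widehat g_\Lambda)\lesssim T'/(n\epsilon)$.

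Finally, $e(\operatorname{sgn}g)\le2e(g)$ for every $[-1,1]$-valued $g$. For $\pm1$-valued functions, the hinge loss is twice the 0–1 loss. Conditionally on the first part of the sample, Lemma 2 therefore applies to the $O(\log n)$ candidates in Step 3. It gives
$$\mathcal E_\theta(\widehat C_n)=\tfrac12\mathbb Ee(\widehat C_n)\lesssim\frac{T'+\log\log n}{n\epsilon}.$$
Since $T\ge\max(\epsilon_*^{-\rho},n\epsilon_*^{\alpha+2})\ge n^{\rho/(\alpha+2+\rho)}$, the term $\log\log n$ is absorbed. The theorem follows from (10). ∎

### 3.3 Proof of Theorem 2.3

A class *$\delta$-shatters* points $z^1,\dots,z^N$ if there are levels $c_i$ such that, for each set of indices, some member is at least $c_i+\delta$ at the points in the set and at most $c_i$ at the others. Let $\operatorname{vc}(\mathcal A,\delta)$ be the largest such $N$.

We use the $L^p$ form of the theorem of Mendelson and Vershynin [11]. For $1\le p<\infty$, $0<\varrho<1$ and any probability measure $\mu$, a class $\mathcal A$ of functions bounded by $1$ has a $\varrho$-net in $L^p(\mu)$ of log-cardinality at most
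$$K_p\operatorname{vc}(\mathcal A,c_p\varrho)\log(2/\varrho),\tag{11}$$
where $K_p$ and $c_p\in(0,1]$ depend only on $p$.

The proof of the next lemma is a Gaussian chain rule in the spirit of [4, 10].

**Lemma 6.** Under the hypotheses of Theorem 2.3, if $\mathcal G_{q+1}$ $\epsilon$-shatters $N\le n+1$ points and $\epsilon\le1$, then $N\lesssim V(\epsilon):=\epsilon^{-\kappa}\log d+\epsilon^{-\rho}$.

*Proof.* We may assume $N\ge\log d$. With independent standard Gaussians $G_i$, put
$$\Gamma_u=\mathbb E\sup_{f\in\operatorname{co}_1\mathcal G_u}\frac1N\sum_iG_if(z^i).$$
Then $\Gamma_0\lesssim\sqrt{\log d/N}$. For $u\ge1$ the supremum may be restricted to $\mathcal G_u$, since this class is symmetric.

Fix $u$, and write $t=t_u$, $\beta=\beta_u$ and $b=\beta\wedge1$. Choose an integer $J\ge0$ with $2^J\asymp N^{\beta/t}$. By [8], $\mathcal C_t^\beta(K)$ contains uniform $2^{-j}$-nets of log-cardinality $O(2^{jt/\beta})$. Let $\mathcal H$ be such a net for $j=J$. For $0\le j<J$, partition $\mathcal H$ into $\exp(O(2^{jt/\beta}))$ cells of diameter at most $2^{1-j}$. For $j=J$, use singletons.

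Attach an independent standard Gaussian to each cell at each level. Let $Z_h=\sum_{j=0}^J2^{-j}G_{j,h}$, where $G_{j,h}$ is attached to the level $j$ cell containing $h$. Considering the first level that separates $h$ and $h'$, and then the maximum at each level, gives
$$\|h-h'\|_\infty^2\lesssim\mathbb E(Z_h-Z_{h'})^2,\qquad\mathbb E\max_hZ_h\lesssim\sum_{j=0}^J2^{j(t/(2\beta)-1)}.$$

Let $K'$ be a common $b$-Hölder constant for the ball. For $\delta>0$ define
$$h^\delta(y)=\min_{y'}\{h(y')+K'\delta^{b-1}\|y-y'\|_\infty\}.$$
This function is $K'\delta^{b-1}$-Lipschitz and within $K'\delta^b$ of $h$. The map $h\mapsto h^\delta$ does not increase uniform distances. So for $\mathbf f,\mathbf f'\in(\operatorname{co}_1\mathcal G_u)^t$,
$$\sum_i\big|h^\delta(\mathbf f(z^i))-h'^\delta(\mathbf f'(z^i))\big|^2\lesssim N\,\mathbb E(Z_h-Z_{h'})^2+\delta^{2b-2}\sum_{i,l}|f_l(z^i)-f'_l(z^i)|^2.$$
The right side is the squared increment of $\sqrt NZ_h+\delta^{b-1}\sum_{i,l}G'_{il}f_l(z^i)$, with fresh Gaussians $G'_{il}$. The Sudakov–Fernique comparison inequality gives
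$$\Gamma_{u+1}\lesssim\delta^b+\delta^{b-1}\Gamma_u+2^{-J}+N^{-1/2}\sum_{j=0}^J2^{j(t/(2\beta)-1)}.$$

The last two terms are $O(N^{-\beta/t}+\sqrt{\log d/N})$. When $t=2\beta$, this uses $J+1\lesssim\log n\le\sqrt{\log d}$. Optimizing $\delta$ makes the first two terms $O(\Gamma_u^b)$. Iterating over $u$,
$$\Gamma_{q+1}\lesssim(\log d/N)^{\gamma_0/2}+N^{-1/\rho}.$$
Shattering implies $\Gamma_{q+1}\gtrsim\epsilon$. Since $\kappa=2/\gamma_0$, the claim follows. ∎

To prove the theorem, we may again assume $\epsilon_*<1$ and take $\epsilon=2^{-J}$ as in (10). Let $k=\lfloor(n+1)/2\rfloor$. Keep $2k-1$ training points, call the point to be classified $X_{2k}$, and set $S=\{X_1,\dots,X_{2k}\}$. These points are almost surely distinct. We construct a short list of labellings of $S$, depending only on the set $S$.

*Construction of the list.* For $0\le j\le J$, put $\delta_j=2^j\epsilon$ and $\vartheta_j=2^{-(\alpha+2)(j+1)}$. For each nonempty $A\subset S$, apply (11) to the functions $\operatorname{clip}(f/(3\delta_j))$ on $A$, where $f\in\mathcal G_{q+1}$. Use the uniform measure on $A$, the exponent $2\alpha+4$ and the radius $\frac13 2^{-(j+1)/2}$.

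Clipping does not increase the shattering dimension. By Lemma 6, we obtain a net $\mathcal N(A,j)$ with
$$\log|\mathcal N(A,j)|\lesssim(j+1)V(2^{j/2}\epsilon)\le(j+1)2^{-j(\kappa\wedge\rho)/2}V(\epsilon).\tag{12}$$

Start from $A_J=S$. At stages $j=J,\dots,0$, choose $v\in\mathcal N(A_j,j)$. Label the points of $A_j$ where $|v|\ge\frac13$ by $\operatorname{sgn}v$, and let $A_{j-1}$ be the remaining points. Stages with no remaining points are skipped. Label the points of $A_{-1}$ by $1$. Let $\mathcal L$ be the set of all resulting labellings. Summing (12) over $j$ gives $\log|\mathcal L|\lesssim V(\epsilon)\lesssim T$.

*Accuracy of the list.* Fix $f\in\mathcal G_{q+1}$. At each stage, choose the net element $v$ nearest to $\operatorname{clip}(f/(3\delta_j))$. Call a point of $A_j$ *bad* at stage $j$ if these two functions differ there by at least $\frac13$. By Markov's inequality, at most $\vartheta_j|A_j|$ points are bad.

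A point that is not bad is either labelled $\operatorname{sgn}f$, or is passed on and satisfies $|f|\le2\delta_j$. Let $N_j=\#\{x\in S:|f(x)|\le2\delta_j\}$. Then $|A_j|\le b_j$, where $b_J=2k$ and $b_{j-1}=N_j+\vartheta_jb_j$.

A point that is first bad at stage $j$ has $|f|\le4\delta_j$. A mislabelled point that is never bad has $|f|\le2\epsilon$. Hence, for every $f\in\mathcal G_{q+1}$,
$$\min_{g\in\mathcal L}\sum_{x\in S}|f(x)|\,\mathbb 1\{g(x)\ne\operatorname{sgn}f(x)\}\le2\epsilon N_0+4\sum_{j=0}^J\delta_j\vartheta_jb_j.\tag{13}$$

For a fixed list in $\{\pm1\}^{2k}$, the left side of (13) is continuous in the points and the right side is upper semicontinuous. So the configurations satisfying (13) for all $f$ form a closed set. We may therefore choose $\mathcal L$ measurably: sort $S$ lexicographically and take the first list of the permitted size that satisfies (13).

For $f=f_\theta$, Assumption 1 gives $\mathbb EN_j\le2k\,m(\delta_j)$. Since $2^{\alpha+1}\vartheta_j\le1$, downward induction gives $\mathbb Eb_j\le4k\,m(2\delta_j)$. The right side of (13) therefore has expectation
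$$O\Big(k\epsilon m(\epsilon)\sum_{j\ge0}2^{j}2^{-(\alpha+2)j}2^{\alpha j}\Big)=O(k\epsilon m(\epsilon)).$$

*The classifier.* Let $\widehat g\in\mathcal L$ have the fewest errors on the first $k$ observations, with ties broken in a fixed order, and predict $\widehat g(X_{2k})$.

Condition on the unordered pairs $\{X_i,X_{k+i}\}$, $i\le k$. Then $\mathcal L$ is fixed, the first $k$ observations are independent, and their average feature law is uniform on $S$. Apply Lemma 2, writing $e_S$ for the corresponding functional, and take expectations. By (13) and (10),
$$\mathbb Ee_S(\widehat g)\lesssim\epsilon m(\epsilon)+\frac T{n\epsilon}\lesssim\mathcal R.$$
The labelling $\widehat g$ is unchanged by permutations of $X_{k+1},\dots,X_{2k}$. Its excess risk at $X_{2k}$ thus equals
$$\mathbb E\,\frac1k\sum_{i>k}|f_\theta(X_i)|\,\mathbb 1\{\widehat g(X_i)\ne\operatorname{sgn}f_\theta(X_i)\}\le\mathbb Ee_S(\widehat g)\lesssim\mathcal R.\qquad∎$$
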